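\documentclass[11pt]{article}

\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\MM}{{\mathbb M}}
\newcommand{\Uu}{{\mathbb U}}
\newcommand{\cc}{{\bf c}}
\newcommand{\yy}{{\bf y}}
\newcommand{\pp}{{\bf p}}
\newcommand{\zz}{{\bf z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{A Direct Convergence Proof for Implicit Peer Triplets in Smooth Coercive Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Lang and Schmitt states that superconvergent $s$-stage Peer triplets approximate the state of an ODE constrained optimal control problem with order $s$ and the adjoint with order $s-1$.
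We give a short, self-contained proof for coercive problems with smooth data and a smooth minimizer of the Hamiltonian, and for Peer solutions in a fixed neighbourhood of the exact one.
Summation over the stages reduces the error equations to Euler's method for the linearized boundary value problem.
The argument needs no global block matrices, adapted norms or adjoint superconvergence condition, and it avoids a gap in the original proof.
For $s\ge5$, non-diagonal boundary methods have to satisfy one-leg conditions up to degree $s-3$.
Examples show that smoothness, coercivity, closeness and the one-leg conditions cannot be omitted.
\end{abstract}

\section{Introduction}
When a time integrator is applied to an optimal control problem, its discrete adjoint is often less accurate than the integrator itself.
The adjoint determines the control and the control drives the state, so this loss may spread to all variables, see Hager \cite{Hager2000} for Runge-Kutta methods.
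We study the question for Peer two-step methods and the problem
\begin{align}\label{OCP}
 \mbox{minimize } C\big(y(T)\big)\quad\mbox{subject to}\quad
 y'=f(y,u),\quad y(0)=y_0,\quad u(t)\in U_{ad},
\end{align}
on $[0,T]$, where $y(t)\in\R^m$ and $U_{ad}\subset\R^d$ is closed and convex.
\par
Lang and Schmitt \cite{LS2020,LS2022} discretize \eqref{OCP} by a {\em triplet}, which consists of a starting method, a standard method and an end method with $s$ stages each.
According to \cite[Theorem~3.1]{LS2022}, the local orders $(s,s-1)$ for state and adjoint are also the global orders if the standard method is superconvergent.
Their proof writes the error as $\check Z=h\MM_0^{-1}\Uu\check Z+\MM_0^{-1}\tau$ with global block matrices and estimates the second term in specially constructed norms.
For the first term, and for the gain of one order in the state, it refers to Theorem~4.1 and Lemma~4.2 of \cite{LS2020}.
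There, a bound for grid vectors with one nonzero block is applied to $\Uu\check Z$, which in general has a nonzero block in every time step.
So the first term is of size $O(\|\check Z\|)$ rather than $O(h\|\check Z\|)$, and the argument is incomplete.
(These comments refer to the preprint versions cited below.)
The later papers \cite{LS2023,LS2024} on related triplets establish order $s-1$, and Remark~7.1 of \cite{LS2023} points out that the lower order dominates their estimate.
We know of no other proof of the order pair $(s,s-1)$.
\par
The proof given here uses three observations.
First, all stages of one step have nearly the same error.
Second, after summation over the stages, the forward and the adjoint step are the same quadrature rule.
Third, the adjoint errors enter this rule only through one weighted mean, and their $O(h^{s-1})$-part contributes a telescoping term to it.
What remains is Euler's method for a linear boundary value problem, perturbed by $O(h^s)$.
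\par
Several ingredients are known.
The separation of the dominant eigenvector goes back to Skeel \cite{Skeel1976}, see \cite{SLH2017,LS2022} for Peer methods.
Stability of a discrete boundary value problem is reduced to that of an initial value problem as by Keller and White \cite{KW1975}.
Forward and adjoint order conditions are combined as in \cite{LS2020,LS2022,LS2023}.
A related effect, the convergence of discrete BDF adjoints in a weak sense, was studied by Beigel et al.\ \cite{Beigel2011}.
\par
We obtain the full error bound of \cite{LS2022}, with no restriction on the size of $T$ or of the Lipschitz constants.
Its hypotheses, however, have to be made precise in three respects.
\begin{itemize}
\item Sufficient smoothness and coercivity are standing assumptions of \cite{LS2022}. We spell them out as (A1) and (A2) below. They include a smooth minimizer of the Hamiltonian and Lipschitz continuity of the adjoint derivative $p^{(s)}$.
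\item The Peer solution has to lie in a fixed neighbourhood of the exact solution. The elimination of the control in \cite{LS2022} is also valid only locally.
\item For $s\ge5$ and non-diagonal boundary methods, the one-leg condition of \cite{LS2022} has to be extended to higher degrees. Nothing changes for $s\le4$, which covers all triplets constructed there.
\end{itemize}
If any of these three points is ignored, the statement is false.
In particular, the regularity $y\in C^{s+1}$, $p\in C^s$ displayed in the original theorem does not suffice by itself.
\par
Section~\ref{SBvp} contains the assumptions and the scheme, and Section~\ref{SErr} the proof.
The counterexamples, on which the proof does not depend, follow in Section~\ref{SEx}.
Section~\ref{SSum} gives a summary.

\section{The Boundary Value Problem}\label{SBvp}
Let $H=p\T f(y,u)$ be the Hamiltonian, and let $z(t)=(y(t),p(t))$ be state and adjoint of a local solution of \eqref{OCP}.
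As in \cite{Hager2000,LS2022}, the control is eliminated near this trajectory by the local minimizer $u(y,p)$ of $H$ over $U_{ad}$.
With
\[ g(y,p):=f\big(y,u(y,p)\big),\quad J(y,p):=\nabla_yf\big(y,u(y,p)\big)\T,\quad \phi(y,p):=-J(y,p)p \]
and $\Psi:=(g,\phi)$, the optimality system reads
\begin{align}\label{BVP}
 z'=\Psi(z),\quad y(0)=y_0,\quad p(T)=\nabla_yC\big(y(T)\big)\T.
\end{align}
We put $S:=\nabla_{yy}C(y(T))$ and make two assumptions.
\begin{itemize}
\item[(A1)] {\em Smoothness.} Near the trajectory, the second derivatives of $f$ and $C$ and the first derivative of $u(y,p)$ exist and are Lipschitz continuous. The same holds for $z^{(s)}$.
\item[(A2)] {\em Coercivity} \cite{Hager2000}. There is an $\alpha>0$ such that
\[ Q(\eta,\nu):=\eta(T)\T S\eta(T)+\int_0^T\big(\eta\T H_{yy}\eta+2\eta\T H_{yu}\nu+\nu\T H_{uu}\nu\big)\,dt\ge\alpha\|\nu\|_{L^2}^2 \]
whenever $\eta'=f_y\eta+f_u\nu$, $\eta(0)=0$ and $\nu(t)\in U_{ad}-U_{ad}$. Subscripts denote derivatives along the trajectory.
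\end{itemize}
If some nodes of the method lie outside $[0,1]$, then (A1) refers to a continuation of the solution to a slightly larger interval.
For smooth $f$, $C$ and $u(y,p)$, the condition on $z$ follows by differentiating \eqref{BVP}.
For smooth $f$ and inactive control constraints, $u(y,p)$ is smooth by (A2) and the implicit function theorem.
\par
Coercivity is used only through the following classical fact, where $L(t):=\nabla\Psi(z(t))$.
\begin{lemma}\label{LJac}
Under (A1) and (A2), the only solution $x=(\eta,\mu)$ of
\begin{align}\label{LinBVP}
 x'=L(t)x,\quad \eta(0)=0,\quad \mu(T)=S\eta(T)
\end{align}
is $x=0$.
\end{lemma}
{\bf Proof:}
With $\nu:=\nabla u(z)x$, the differential equations are $\eta'=f_y\eta+f_u\nu$ and $\mu'=-H_{yy}\eta-H_{yu}\nu-f_y\T\mu$.
Add the variational inequalities for the minimizers $u(z)$ and $u(z+\theta x)$, each tested with the other one, divide by $\theta^2$ and let $\theta\to0$.
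This gives $\nu\T(H_{uy}\eta+H_{uu}\nu+f_u\T\mu)\le0$.
Hence, $(\mu\T\eta)'$ is at most the negative of the integrand in (A2), and integration yields $Q(\eta,\nu)\le0$.
The bounded function $\nu$ takes values in the span of the symmetric convex set $U_{ad}-U_{ad}$, so (A2) applies to a small multiple of $(\eta,\nu)$.
Thus $\nu=0$, and then $\eta=0$ and $\mu=0$.
\qed
\par\medskip
Let $h=T/(N+1)$, $t_n=nh$ and $t_{ni}=t_n+c_ih$ with nodes $\cc=(c_1,\ldots,c_s)\T$, where $s\ge2$ and $N\ge3$.
Coefficients act on the stage index, for instance $w\T Y_n=\sum_iw_iY_{ni}$.
A {\em Peer solution} $Z_{ni}=(Y_{ni},P_{ni})\approx z(t_{ni})$ is a solution of the scheme from \cite[Section~2]{LS2022},
\begin{align}
 A_0Y_0&=a\otimes y_0+hb\otimes g(y_0,v\T P_0)+hK_0G_0,\label{F0}\\
 A_nY_n&=B_nY_{n-1}+hK_nG_n,\quad 1\le n\le N,\label{Fn}\\
 A_n\T P_n&=B_{n+1}\T P_{n+1}-h\Phi_n,\quad 0\le n<N,\label{An}\\
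 A_N\T P_N&=w\otimes p_h(T)-h\Phi_N,\label{AN}
\end{align}
where $y_h(T):=w\T Y_N$, $p_h(T):=\nabla_yC(y_h(T))\T$ and
\begin{align}\label{GPhi}
 G_{ni}:=g(Z_{ni}),\qquad \Phi_{ni}:=-J(Z_{ni})(K_n\T P_n)_i .
\end{align}
All $A_n$ are nonsingular, and $(A_n,B_n,K_n)=(A,B,K)$ for $0<n<N$ with a diagonal matrix $K$.
The matrices $K_0$ and $K_N$ may be full.
With $\eins=(1,\ldots,1)\T$ we abbreviate
\[ \beta:=B\T\eins,\qquad \kappa:=K\eins,\qquad \kappa_n=(\kappa_{ni})_{i=1}^s:=K_n\T\eins. \]

\section{Error Analysis}\label{SErr}
\subsection{Order Conditions}
Let $\Pi_k$ be the space of polynomials of degree at most $k$, applied to vectors by components, and let $\Pi_{-1}=\{0\}$.
The conditions of \cite{LS2022} for the local orders $(s,s-1)$ say that, for all $\zeta\in\Pi_{s-1}$ and $\pi\in\Pi_{s-2}$,
\begin{align}
 A_0\zeta(\cc)&=a\zeta(0)+b\zeta'(0)+K_0\zeta'(\cc),& w\T\zeta(\cc)&=\zeta(1),\label{OF0}\\
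 A_n\zeta(\cc)&=B_n\zeta(\cc-\eins)+K_n\zeta'(\cc),& 1\le n&\le N,\label{OFn}\\
 A_n\T\pi(\cc)&=B_{n+1}\T\pi(\cc+\eins)-K_n\T\pi'(\cc),& 0\le n&<N,\label{OAn}\\
 A_N\T\pi(\cc)&=w\pi(1)-K_N\T\pi'(\cc),& v\T\pi(\cc)&=\pi(0).\label{OAN}
\end{align}
The one-leg condition is
\begin{align}\label{OLeg}
 \big(K_n\T\sigma(\cc)\big)_i=\kappa_{ni}\,\sigma(c_i),\quad \sigma\in\Pi_{s-3},\quad i=1,\ldots,s.
\end{align}
It is void if $K_n$ is diagonal or $s\le3$, and for $s=4$ it is the one imposed in \cite{LS2022}.
Versions of higher degree appear in \cite[Lemma~4.1]{LS2023}.
Finally, superconvergence of the standard method requires
\begin{align}\label{OSup}
 \eins\T\big(A\cc^s-B(\cc-\eins)^s-sK\cc^{s-1}\big)=0,\\
 \label{OEig}
 1=\lambda_1>|\lambda_2|\ge\ldots\ge|\lambda_s|,
\end{align}
where the $\lambda_j$ are the eigenvalues of $A^{-1}B$.
We assume \eqref{OF0}--\eqref{OEig} throughout this section.
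\par
Comparing \eqref{OAn} for $n=1$ and $n=N-1$ shows that $\pi(\cc)\T B_N=\pi(\cc)\T B$ on $\Pi_{s-2}$.
Constant polynomials then give
\begin{align}\label{Pre}
 A_n\eins=B_n\eins\ \ (n\ge1),\qquad A_n\T\eins=B_{n+1}\T\eins=\beta\ \ (n<N),\qquad A_N\T\eins=w.
\end{align}
Multiplying \eqref{OFn} by $\eins\T$ and using \eqref{OSup}, we obtain two quadrature rules,
\begin{align}
 \beta\T\zeta(\cc)-\beta\T\zeta(\cc-\eins)&=\kappa\T\zeta'(\cc),\quad\zeta\in\Pi_s,\label{Qn}\\
 \zeta(1)-\beta\T\zeta(\cc-\eins)&=\kappa_N\T\zeta'(\cc),\quad\zeta\in\Pi_{s-1}.\label{QN}
\end{align}
In particular, $\beta\T\eins=1$ by \eqref{QN}, and then $\kappa\T\eins=1$ by \eqref{Qn}.

\subsection{Combined Conditions}
The next lemma is the source of the additional order in the state.
\begin{lemma}\label{LComb}
For all $\pi\in\Pi_{s-2}$ and $\zeta\in\Pi_{s-1}$,
\begin{align}
 \pi(\cc)\T K_N\eins&=\kappa_N\T\pi(\cc),\label{KEnd}\\
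 \kappa\T\zeta(\cc)&=\beta\T\zeta(\cc-\eins)+(B\cc)\T\big(\zeta(\cc+\eins)-\zeta(\cc)\big)-\cc\T K\zeta'(\cc).\label{KMean}
\end{align}
\end{lemma}
{\bf Proof:}
We first show that
\begin{align}\label{Hank}
 D(\pi,\zeta):=\pi(\cc+\eins)\T B\zeta(\cc)-\beta\T(\pi\zeta)(\cc)=0\quad\mbox{if }\deg(\pi\zeta)\le s-1.
\end{align}
Let $\pi\in\Pi_{s-2}$, $\zeta\in\Pi_{s-1}$ and $\deg(\pi\zeta)\le s$.
Evaluating $\pi(\cc)\T A\zeta(\cc)$ by both \eqref{OFn} and \eqref{OAn} gives, since $K$ is diagonal,
\[ \pi(\cc+\eins)\T B\zeta(\cc)-\pi(\cc)\T B\zeta(\cc-\eins)=\kappa\T(\pi\zeta)'(\cc). \]
Subtracting \eqref{Qn} for $\pi\zeta$, we see that $D$ does not change if both arguments are shifted by one.
So $\theta\mapsto D\big(\pi(\cdot+\theta),\zeta(\cdot+\theta)\big)$ is a periodic polynomial, hence constant, and
\[ D(\pi,\zeta')=-D(\pi',\zeta). \]
Now \eqref{Hank} follows by induction on $\deg\pi$.
It is trivial for constant $\pi$.
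Otherwise $\deg\zeta\le s-2$, and the last identity applies to $\pi$ and an antiderivative of $\zeta$.
\par
Next, evaluate $\pi(\cc)\T A_N\cc$ by both \eqref{OFn} and \eqref{OAN}, and put $\omega(t):=t\pi(t)$.
By \eqref{Hank} for the shifted polynomials and by \eqref{QN},
\[ \pi(\cc)\T K_N\eins+\pi'(\cc)\T K_N\cc=\pi(1)-\pi(\cc)\T B(\cc-\eins)
 =\omega(1)-\beta\T\omega(\cc-\eins)=\kappa_N\T\omega'(\cc). \]
Since $\pi'(\cc)\T K_N\cc=\sum_i\kappa_{ni}c_i\pi'(c_i)$ by \eqref{OLeg}, this is \eqref{KEnd}.
\par
Finally, for given $\zeta$ choose $\pi(t):=\zeta(t)-\zeta(t-1)$, and again $\omega(t):=t\pi(t)$.
Rule \eqref{Qn} for $t\zeta(t)$ reads
\[ \kappa\T\zeta(\cc)+\cc\T K\zeta'(\cc)=\beta\T\zeta(\cc-\eins)+\beta\T\omega(\cc), \]
and $\beta\T\omega(\cc)=\pi(\cc+\eins)\T B\cc$ by \eqref{Hank}.
This is \eqref{KMean}.
\qed

\subsection{Equations for the Global Error}
Let (A1) hold.
We write $\zz_n=(\yy_n,\pp_n):=(z(t_{ni}))_{i=1}^s$ for the exact stage values and $\zz_n'$ for those of $z'$.
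For a Peer solution we put
\[ \check Z_n=(\check Y_n,\check P_n):=Z_n-\zz_n,\qquad E:=\max_{n,i}\|\check Z_{ni}\|_\infty,\qquad \eps:=h^s+hE+E^2. \]
We suppose that $h$ and $E$ lie below a fixed bound, so that all functions are evaluated where (A1) applies.
The constants in $O(\cdot)$ depend on the problem and the triplet only.
By Taylor's theorem, each of the above linear identities which is valid on $\Pi_{k-1}$ holds for $\theta\mapsto z(t_n+\theta h)$ up to $O(h^k)$.
\par
For example, \eqref{OLeg} gives $\delta_{ni}:=(K_n\T\pp_n)_i-\kappa_{ni}p(t_{ni})=O(h^{s-2})$, and therefore
\begin{align}\label{PhiExp}
 \Phi_{ni}=\kappa_{ni}p'(t_{ni})-J\big(z(t_n)\big)\delta_{ni}+O(h^{s-1}+E).
\end{align}
In the same way $(K_n\T\pp_n')_i=\kappa_{ni}p'(t_{ni})+O(h^{s-2})$, and \eqref{KEnd} gives $\sum_i\delta_{Ni}=O(h^{s-1})$.
Hence,
\begin{align}\label{PhiEst}
 h\Phi_n=hK_n\T\pp_n'+O(h^{s-1}+\eps),\qquad h\eins\T\Phi_N=h\kappa_N\T\pp_N'+O(\eps).
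\end{align}
\begin{lemma}\label{LSpread}
We have $\check Y_0=O(\eps)$.
For $1\le n\le N$, any two of the $2s$ stages of $\check Y_{n-1},\check Y_n$ differ by $O(\eps)$, and any two of those of $\check P_{n-1},\check P_n$ differ by $O(h^{s-1}+\eps)$.
\end{lemma}
{\bf Proof:}
Subtracting \eqref{OF0}--\eqref{OAN} for the exact solution from \eqref{F0}--\eqref{AN} and using \eqref{PhiEst} yields
\begin{align*}
 \check Y_0&=O(\eps),&\check P_N&=\eins\otimes\big(p_h(T)-p(T)\big)+O(h^{s-1}+\eps),\\
 \check Y_n&=A_n^{-1}B_n\check Y_{n-1}+O(\eps),&\check P_{n-1}&=A_{n-1}\mT B_n\T\check P_n+O(h^{s-1}+\eps).
\end{align*}
By \eqref{Pre}, all matrices in the second line fix $\eins$, so they act on the quotient space $\R^s/\R\eins$.
There, $A^{-1}B$ and $A\mT B\T$ have spectral radius $|\lambda_2|<1$, and their powers are summable.
Each recursion contains at most two other matrices, and in the quotient its starting value consists of the remainder only.
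So every $\check Y_n$ and $\check P_n$ has the form $\eins\otimes\xi$ up to $O(\eps)$ and $O(h^{s-1}+\eps)$, respectively.
The next step of the recursion reproduces $\eins\otimes\xi$ with the same accuracy.
\qed
\par\medskip
We now measure the error of each step by a single vector $x_n=(\eta_n,\mu_n)\in\R^{2m}$,
\begin{align}\label{Defx}
 \eta_n:=\beta\T Y_n-\beta\T\yy_n,\qquad \mu_n:=(B_{n+1}\eins)\T P_{n+1}-\beta\T\pp_n,\qquad 0\le n<N.
\end{align}
The point of this definition is that the adjoint, too, is compared with the mean from the {\em forward} rule \eqref{Qn}.
\begin{lemma}\label{LEuler}
With $d_n:=\big(0,(B\cc)\T\check P_n\big)\in\R^{2m}$, it holds that
\begin{align}
 x_n&=x_{n-1}+hL(t_n)\,\kappa\T\check Z_n+O(h\eps),\quad 1\le n\le N-1,\label{XRec}\\
 \kappa\T\check Z_n&=x_{n-1}+d_{n+1}-d_n+O(\eps),\quad 1\le n\le N-2,\label{XMean}\\
 \eta_0&=O(\eps),\qquad \mu_{N-1}=S\eta_{N-1}+O(\eps).\label{XBound}
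\end{align}
\end{lemma}
{\bf Proof:}
Multiply \eqref{Fn} and \eqref{An} by $\eins\T$, use \eqref{Pre}, and subtract \eqref{Qn} for $z$.
The result is
\[ x_n-x_{n-1}=h\kappa\T\big(\Psi(Z_{ni})-\Psi(z(t_{ni}))\big)_{i=1}^s+O(h^{s+1}). \]
Each difference on the right equals $L(t_n)\check Z_{ni}+O(hE+E^2)$, which proves \eqref{XRec}.
\par
The state part of \eqref{XMean} follows from Lemma~\ref{LSpread}, since $\kappa\T\eins=\beta\T\eins=1$.
For the adjoint part, multiply \eqref{An} by $\cc\T$ and insert $A\cc=B\cc-B\eins+\kappa$ from \eqref{OFn}:
\[ \kappa\T P_n=(B\eins)\T P_n+(B\cc)\T(P_{n+1}-P_n)-h\cc\T\Phi_n. \]
Here $\Phi_n=K\pp_n'+O(E)$ because $K$ is diagonal.
Subtracting \eqref{KMean} for $p$ gives \eqref{XMean}.
\par
Lemma~\ref{LSpread} contains $\eta_0=O(\eps)$.
At the other end, multiply \eqref{Fn} for $n=N$ and \eqref{AN} by $\eins\T$ and subtract \eqref{QN} for $z$.
With the second estimate in \eqref{PhiEst} we get
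\[ y_h(T)-y(T)=\eta_{N-1}+O(\eps),\qquad p_h(T)-p(T)=\mu_{N-1}+O(\eps). \]
Since $y_h(T)-y(T)=O(E+h^s)$, linearization of $\nabla_yC$ at $y(T)$ completes \eqref{XBound}.
\qed

\subsection{Superconvergence of the Triplet}
\begin{theorem}\label{TMain}
Let the problem satisfy (A1) and (A2), and let the Peer triplet with $s\ge2$ stages satisfy \eqref{OF0}--\eqref{OEig}.
Then there are constants $\rho,h_0,M>0$ such that, for $h\le h_0$, every Peer solution with $\max_{n,i}\|Z_{ni}-z(t_{ni})\|_\infty\le\rho$ obeys
\begin{align}\label{Main}
 \|Y_{ni}-y(t_{ni})\|_\infty+h\|P_{ni}-p(t_{ni})\|_\infty\le Mh^s,\quad n=0,\ldots,N,\ i=1,\ldots,s.
\end{align}
\end{theorem}
{\bf Proof:}
Insert \eqref{XMean} into \eqref{XRec} and absorb the telescoping term in $\tilde x_n:=x_n-hL(t_n)d_{n+1}$.
As $d_n=O(E)$ and $L$ is Lipschitz continuous, we have $\tilde x_n=x_n+O(\eps)$ and
\[ \tilde x_n=\big(I+hL(t_n)\big)\tilde x_{n-1}+O(h\eps),\quad 1\le n\le N-2. \]
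This is Euler's method for $x'=Lx$.
Products of consecutive factors $I+hL(t_n)$ are bounded by $\exp(T\max\|L\|)$, and so
\[ \tilde x_n=R_n\tilde x_0+O(\eps),\qquad R_n:=\big(I+hL(t_n)\big)\cdots\big(I+hL(t_1)\big). \]
For $h\to0$, the matrix $R_{N-2}$ tends to $R(T)$, where $R'=LR$ and $R(0)=I$.
Write the boundary conditions in \eqref{LinBVP} as $\Gamma_0x(0)+\Gamma_1x(T)=0$.
Then $\Gamma_0+\Gamma_1R(T)$ is nonsingular by Lemma~\ref{LJac}.
Since $x_{N-1}=x_{N-2}+O(\eps)$ by \eqref{XRec}, the conditions \eqref{XBound} give $(\Gamma_0+\Gamma_1R_{N-2})\tilde x_0=O(\eps)$.
For small $h$ it follows that $\tilde x_0=O(\eps)$, and hence $x_n=O(\eps)$ for all $n$.
\par
By Lemma~\ref{LSpread}, we now have $\check Y_n=O(\eps)$ for all $n$.
The same lemma and \eqref{XMean} give $\kappa\T\check P_n=O(h^{s-1}+\eps)$ for $1\le n\le N-2$, and then $\check P_n=O(h^{s-1}+\eps)$ for all $n$.
Thus
\[ E\le M_1\big(h^{s-1}+hE+E^2\big) \]
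with a constant $M_1$.
Choosing $M_1(h_0+\rho)\le\frac12$, we obtain $E\le2M_1h^{s-1}$.
Since $2s-2\ge s$, this implies $\eps=O(h^s)$ and so $\check Y_n=O(h^s)$.
\qed
\begin{remark}
Neither the adjoint superconvergence condition nor the compatibility conditions from \cite[Table~1]{LS2022} had to be assumed.
Identity \eqref{Hank} is a partial form of the Hankel property which is derived in \cite[Section~4.1]{LS2023} from stronger one-leg conditions.
\end{remark}
\begin{remark}\label{RCs}
Lipschitz continuity of $z^{(s)}$ was used only for the remainder $O(h^{s+1})$ in the proof of \eqref{XRec}.
If it is weakened to $z\in C^s$, the same proof with $\eps:=h^{s-1}+hE+E^2$ gives order $s-1$ for both variables.
\end{remark}
\begin{remark}
In \cite{LS2022}, the adjoint term is abbreviated as $\phi(Y_{ni},(K_n\T P_n)_i)$.
In \eqref{GPhi} it is evaluated with the same control as $G_{ni}$.
One may also read it as $\kappa_{ni}\phi\big(Y_{ni},(K_n\T P_n)_i/\kappa_{ni}\big)$, provided $\kappa_{ni}\ne0$.
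This changes the boundary steps only, and the theorem remains true.
Indeed, $\delta_{ni}$ is both $O(h)$ and $O(h^{s-2})$, so \eqref{PhiExp} holds with $\nabla_p\phi$ in place of $-J$.
\end{remark}

\section{The Error Bound Imposes Restrictions on Problem and Triplet}\label{SEx}
In the following examples, $y$ and $u$ are scalar, $T=1$, $y(0)=0$, and $U_{ad}=\R$ unless stated otherwise.
Time and running cost are appended as further states in order to obtain the form \eqref{OCP}.

\subsection{Closeness and Coercivity}
Minimize $C_0(y(1))+\frac12\int_0^1u^2\,dt$ subject to $y'=u$.
Every root of $\theta+C_0'(\theta)=0$ gives a solution $y=\theta t$, $p=-\theta$ of \eqref{BVP}, and its stage values form a Peer solution for all $h$.
For $C_0(y)=-5\cos y$, the solution with $\theta=0$ satisfies (A1) and (A2), but there is another root between $3$ and $5$.
So \eqref{Main} cannot hold for all Peer solutions.
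For $C_0(y)=-y^2/2$, every $\theta$ is a root.
So without (A2), the bound fails in every neighbourhood, although all local errors vanish.

\subsection{Smoothness}
Let $s\ge3$, and let $q\in C^s[-1,2]$ with $q(1)=0$.
Minimize
\[ \int_0^1\Big(\frac12u^2-q(t)u-q'(t)y\Big)\,dt\quad\mbox{subject to}\quad y'=u. \]
The solution is $y=u=0$, $p=q$.
Hence, the state is smooth, the adjoint is in $C^s$, the data have bounded second derivatives near the solution, and (A2) holds.
The Peer solution is unique, with controls $U_{ni}=q(t_{ni})-P_{ni}$ and $u_0=q(0)-v\T P_0$, and $P$ depends linearly on the values $q'(t_{ni})$.
Summation of the forward steps gives
\begin{align}\label{Sum}
 y_h(1)=h(\eins\T b)u_0+h\sum_{n=0}^N\kappa_n\T U_n.
\end{align}
Take a smooth $1$-periodic function $\chi$ with mean one which vanishes at all $c_i$, and put $q_h(t):=h^{s-1}\int_t^1\chi(\tau/h)\,d\tau$.
These functions are bounded in $C^s$, and $q_h(t)=h^{s-1}(1-t)+O(h^s)$.
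For $q=q_h$ we get $P=0$ and $y_h(1)=\frac12h^{s-1}+O(h^s)$.
So the linear functionals $q\mapsto h^{-s}y_h(1)$ are unbounded in norm.
By the uniform boundedness principle, \eqref{Main} fails for some fixed $q\in C^s$.
This holds for every triplet of Theorem~\ref{TMain} with $s\ge3$.
\par
A kink in $u(y,p)$ may also destroy the bound.
Consider the same problem with $U_{ad}=[0,\infty)$ and the two smooth functions $q=\pm(t-1)^{s-1}$.
The exact solution is as before, but now $U_{ni}=\max\{0,-\check P_{ni}\}$, and $\check P$ changes its sign with $q$.
Suppose that $\kappa>0$ and
\[ r:=A\T\cc^{s-1}-B\T(\cc+\eins)^{s-1}+(s-1)K\cc^{s-2}\ne0. \]
This is the case for \texttt{AP4o43dif} from \cite{LS2022}, where $\cc\T r\approx0.13$.
Then $A\T\check P_n-B\T\check P_{n+1}=\mp h^{s-1}r$ for $1\le n\le N-2$.
Hence, $\Sigma:=h\sum_{n=1}^{N-1}\kappa\T|\check P_n|$ is at least a positive multiple of $h^{s-1}$.
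If \eqref{Main} held for both signs, adding the two equations \eqref{Sum} would give $\Sigma=O(h^s)$, a contradiction.

\subsection{The One-Leg Condition}
Let $(n,t_*)$ be $(0,0)$ or $(N,1)$, and let $\sigma(t):=(t-t_*)^k$ with $1\le k\le s-3$.
Minimize $y(1)+\frac12\int_0^1u^2\,dt$ subject to $y'=\sigma(t)y$.
Then (A1) and (A2) hold, $p'=-\sigma p$, and $p>0$.
By \eqref{OAn} or \eqref{OAN}, the residual of $p$ in stage $i$ of the adjoint step $n$ is
\[ h^{k+1}p(t_*)\Big(\big(K_n\T\sigma(\cc)\big)_i-\kappa_{ni}\sigma(c_i)\Big)+O(h^{k+2}). \]
The bound \eqref{Main} forces this residual to be $O(h^{s-1})$, so the bracket vanishes.
Thus, given the other order conditions, \eqref{OLeg} is necessary for \eqref{Main}.

\section{Summary}\label{SSum}
For smooth coercive problems and Peer solutions near the exact one, triplets satisfying \eqref{OF0}--\eqref{OEig} converge with the orders $(s,s-1)$ stated by Lang and Schmitt.
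The proof consists of one algebraic lemma, the decay of differences between the stages, and the stability of Euler's method.
The lower order of the adjoint does not reach the state, because its contribution telescopes in \eqref{XMean}.
As in \cite{LS2022}, the existence of the Peer solution is assumed, the grid is uniform, and the constants depend on the derivatives of $f$.

\end{document}
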